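# MARTINGALE RATIOS AND THE NECESSITY OF ENTROPY IN REGRESSION WITH PREDICTABLE DESIGNS

Claude

*Autonomous unpublished manuscript*

The exponential inequality for the ratio of a martingale to its conditional variance controls the estimation of one regression coefficient under any predictable design, with no entropy term. We show that this is special to parameters lying on a line. Let the regressors come from a convex symmetric class of functions of the parameter, bounded by one, and let the errors be conditionally sub-Gaussian. Unless the parameter set lies on a line, the minimax sum of squared errors is equivalent to a sequential entropy, with constants independent of the sample size $n$. If an additive term $\log n$ is allowed, the constants are universal and lines are included. The upper bound comes from a mixture of exponential supermartingales. The lower bound holds for every estimator and uses responses equal to $\pm1$. In particular, an error $o(n)$ is attainable on the unit ball of a Banach space exactly when the space is superreflexive. For Borel parameter sets in $R^d$ and bounded regressors, we also show that divergence of the least eigenvalue of the design suffices for consistent estimation exactly when the set is countable or lies on a line.

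*AMS subject classifications.* Primary 60E15, 60G42; secondary 62C20, 62L12, 46B09.

*Key words and phrases.* Martingale ratios, decoupling with constraints, stochastic regression, sequential entropy.

## 0. Introduction.

In the regression $y_i=\theta c_i+\varepsilon_i$ with predictable $c_i$, the error of least squares is the ratio of the martingale $\sum c_i\varepsilon_i$ to $\sum c_i^2$. The inequalities of de la Peña (1999) bound such a ratio under a lower constraint on the denominator alone. Nothing is paid for the size of the parameter set or for the way in which the design was chosen.

The extensions to larger parameter sets do pay. Lai and Wei (1982) require the least eigenvalue of the design to outgrow the logarithm of the largest. The method of mixtures produces a log-determinant [Robbins and Siegmund (1970), de la Peña, Klass and Lai (2004), Abbasi-Yadkori, Pál and Szepesvári (2011)]. More general confidence sets are built from a sequential predictor and inherit its cumulative error [Abbasi-Yadkori, Pál and Szepesvári (2012)]. An estimator, unlike a predictor, sees the whole sample before it answers. One may therefore ask whether a better argument would remove these terms, as the ratio inequality does in dimension one.

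We prove a converse to the method of mixtures. For a convex symmetric class of bounded regressors, and any parameter set that does not lie on a line, no estimator improves on the best mixture by more than constants in the worst case. The proof turns an arbitrary estimator into a mixing measure. We first construct a design under which the estimator behaves as if the parameter had a prescribed false value. De la Peña's decoupling inequality with constraints then transfers an event of constant probability to that false value.

For independent observations, the description of minimax risk by entropy is classical [Birgé (1983), Yang and Barron (1999)]. For predictable designs, the closest results known to us are those of Lattimore (2023) and Khamaru, Deshpande, Lattimore, Mackey and Wainwright (2021). They prove lower bounds for all estimators in the unrestricted linear model, of order $d\log n$ in the second paper. Rakhlin and Sridharan (2014, 2017) and Chen, Qian, Rakhlin and Zhivotovskiy (2026) relate prediction to suprema of martingales. Those suprema control least squares, but their size gives no lower bound for other estimators. Foster, Han, Qian and Rakhlin (2024) convert estimators into predictors, with bounds that involve the size of the class.

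Section 1 states the inequalities. Section 2 recalls two tools, Section 3 contains the construction, and Section 4 completes the proofs. Section 5 treats strong consistency in $R^d$ and needs only Theorem 1.1 from the earlier sections. The Appendix compares our entropy with a combinatorial dimension.

## 1. An exponential inequality and its converse.

Throughout, the errors $\varepsilon_i$ are adapted to a filtration $\{\mathscr F_i\}$ and satisfy

$$E(\exp\{\lambda\varepsilon_i\}\mid\mathscr F_{i-1})\le\exp\{\lambda^2/2\},\qquad \lambda\in R. \tag{1.1}$$

We begin with the known scalar result [cf. de la Peña (1999), Theorems 5.1, 5.2 and 6.2].

**THEOREM 1.1.** *Let $\{c_i\}$ be predictable, $M_n=\sum_{i\le n}c_i\varepsilon_i$ and $V_n=\sum_{i\le n}c_i^2$. For $\alpha,\beta>0$,*

$$P(M_n\ge\alpha+\beta V_n\text{ for some }n)\le\exp\{-2\alpha\beta\}. \tag{1.2}$$

*In particular, $P(M_n/V_n\ge x,\ V_n\ge y\text{ for some }n)\le\exp\{-x^2y/2\}$ for $x,y>0$.*

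Now let $\Theta$ be any nonempty set. Let $\mathscr X$ be a nonempty convex set of functions $x:\Theta\to[-1,1]$ with $-\mathscr X=\mathscr X$. The main example is a subset $\Theta$ of the unit ball of a normed space, with $\mathscr X$ the dual unit ball. We say that $\Theta$ *lies on a line* if $\mathscr X$ spans, modulo constants, a space of dimension at most one. In the main example this has its usual meaning.

A *model with parameter $\theta$* consists of observations

$$y_i=x_i(\theta)+\varepsilon_i,\qquad 1\le i\le n,$$

where $x_i\in\mathscr X$ is $\mathscr F_{i-1}$-measurable and (1.1) holds. To avoid questions of measurability, each $x_i$ takes countably many values (see Remark 1.2). The model is *binary* if $y_i=\pm1$. By Hoeffding's lemma, any responses in $[-1,1]$ with conditional means $x_i(\theta)$ satisfy (1.1).

A *fit* is a vector $s=(s_1,\dots,s_n)$ computed from all the data $(x_i,y_i)_{i\le n}$, as a Borel function of the responses. Its loss is

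$$L_n(s,\theta)=\sum_{i=1}^n(s_i-x_i(\theta))^2.$$

An estimator $T$ of $\theta$ gives the fit $s_i=x_i(T)$. For scalar least squares the loss is $M_n^2/V_n$.

**DEFINITION 1.1.** The *minimax loss* $R_n$ is the infimum of the numbers $r>0$ for which some fit satisfies $P(L_n(s,\theta)>r)\le1/4$ for every $\theta\in\Theta$ and every binary model with parameter $\theta$.

**DEFINITION 1.2.** A *guess* is a family of real random variables $\psi_i=\psi_i(x_1,\dots,x_i)$, $i\le n$, on an auxiliary probability space with measure $\nu$. The *sequential entropy* $H_n$ is the infimum of the numbers $h>0$ for which some guess satisfies

$$\nu\Big(\sum_{i=1}^n(\psi_i-x_i(\theta))^2\le h\Big)\ge e^{-h}\quad\text{for all }\theta\in\Theta\text{ and }x_1,\dots,x_n\in\mathscr X. \tag{1.3}$$

A guess sees no responses, so $H_n$ depends only on the geometry of $(\Theta,\mathscr X)$. It is a fractional version of the sequential covering numbers of Rakhlin, Sridharan and Tewari (2015). For instance, if $\Theta$ has an $\epsilon$-net of $N$ points in the main example, choosing one of them at random gives $H_n\le\max(n\epsilon^2,\log N)$.

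The method of mixtures gives the following bound. Its proof is a variant of familiar arguments with exponential weights [Vovk (1990), Zhang (2006)].

**THEOREM 1.2A.** *Let $h>H_n$. There are fits $s^{(m)}$, based on the first $m$ observations, such that in every model and for all $u>0$,*

$$P\big(L_m(s^{(m)},\theta)\ge19h+16u\text{ for some }m\le n\big)\le e^{-u}. \tag{1.4}$$

*Hence $R_n\le19H_n+23$. There are also predictions $\hat y_i$, depending only on $x_1,\dots,x_i$ and $y_1,\dots,y_{i-1}$, such that in every model with $|y_i|\le1$,*

$$E\sum_{i=1}^n(\hat y_i-x_i(\theta))^2\le18h. \tag{1.5}$$

Our main result is the converse.

**THEOREM 1.2B.** *For every $(\Theta,\mathscr X)$ as above and every $n$,*

$$H_n\le512R_n+\tfrac12\log n+18. \tag{1.6}$$

*If $\Theta$ does not lie on a line, there is a constant $C=C(\Theta,\mathscr X)$ such that for every $n$,*

$$H_n\le CR_n+8. \tag{1.7}$$

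The constant $C$ depends only on one triangle in $\Theta$; see (4.2). Combining the two theorems gives the next statement.

**COROLLARY 1.1.** *Assume that $\Theta$ does not lie on a line. Suppose that some fit has loss at most $r$ with probability at least $3/4$ in every binary model. Then (1.4) holds in every model, and (1.5) in every model with $|y_i|\le1$, with $h=Cr+9$.*

Thus a guarantee at one confidence level implies an exponential inequality. It also implies that the means can be predicted in advance with the same order of accuracy.

**EXAMPLE 1.1.** The line is a true exception. Let $\Theta=[-1,1]$ and $x_i(\theta)=c_i\theta$, $|c_i|\le1$. Use least squares if $V_n\ge1$ and the zero fit otherwise. On $\{2^j\le V_n<2^{j+1}\}$, apply (1.2) to $\pm M_n$ with $\alpha=\sqrt{r2^j}/2$ and $\beta=\alpha2^{-j-1}$. For $r\ge1$ this gives

$$P(L_n>r)\le2(1+\log_2n)e^{-r/4},$$

so $R_n=O(\log\log n)$. On the other hand, take all $c_i=1$ in (1.3) and let $\bar\psi$ be the average of the $\psi_i$. Then $e^{-2h}\le\int\exp\{-n(\bar\psi-\theta)^2\}\,d\nu$. Averaging over $\theta$ gives $H_n\ge\frac14\log n$.

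To compute rates, we use the sequential fat-shattering dimension of Rakhlin, Sridharan and Tewari (2015). Consider a binary tree of depth $k$ with nodes labeled by pairs $(x,b)\in\mathscr X\times R$. A path $\sigma\in\{-1,1\}^k$ meets labels $(x_i,b_i)$, the $i$th of which depends only on $\sigma_1,\dots,\sigma_{i-1}$. The tree is *$\gamma$-shattered* if for each path there is $\theta_\sigma\in\Theta$ with $\sigma_i(x_i(\theta_\sigma)-b_i)\ge\gamma$ for all $i\le k$. Let $D_\gamma$ be the supremum of the depths of such trees.

**THEOREM 1.3.** (a) *If $D_\gamma<\infty$ for all $\gamma>0$, then $R_n=o(n)$. Otherwise $\liminf R_n/n>0$.*

(b) *If $D_\gamma$ is of exact order $\gamma^{-p}$ as $\gamma\to0$, where $p>0$, there are $c_1,c_2>0$ such that for large $n$,*

$$c_1n^{p/(p+2)}\le R_n\le c_2n^{p/(p+2)}(\log n)^{2/(p+2)}.$$

(c) *If $\Theta$ and $\mathscr X$ are the unit balls of a real Banach space and of its dual, then $R_n=o(n)$ if and only if the space is superreflexive.*

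**EXAMPLE 1.2.** A predictable design can be exponentially worse than any fixed one. Let $\Theta=[0,1]$, and let $\mathscr X$ consist of the functions with $|x|\le1$ and total variation at most one. For a fixed design, the curve $\theta\mapsto(x_i(\theta))_{i\le n}$ has variation at most $n$ in $\ell_1^n$. It splits into at most $n+1$ pieces of diameter at most one. Guessing a piece at random, the proof of (1.4) gives loss $O(\log n)$. However, bisection with indicators of intervals $[b,1]$ shows that $D_{1/2}=\infty$. Under predictable designs, every estimator of this single real parameter therefore has worst-case loss of order $n$.

**REMARK 1.1.** As in Theorem 1.1, the design is any predictable sequence. Its law may depend on $\theta$, and the fit sees only the data. Theorems 1.2A and 1.2B apply to any class of errors satisfying (1.1) that includes the binary models. We do not prove Theorem 1.2B for Gaussian errors alone. The lower bound of Section 5 does use Gaussian errors, together with one known design rule.

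**REMARK 1.2.** If $\mathscr X$ is separable in the uniform norm, Theorem 1.2A holds for all predictable designs. Take a guess for some $h'\in(H_n,h)$ and apply it to sufficiently close approximations of the $x_i$ from a countable set. The resulting guess is jointly measurable and satisfies (1.3).

## 2. Supermartingales and decoupling with constraints.

Ville's inequality states that a nonnegative supermartingale started at one ever reaches $e^u$ with probability at most $e^{-u}$. Applied to $\exp\{2\beta M_n-2\beta^2V_n\}$, it proves (1.2). The second assertion of Theorem 1.1 is the case $\alpha=xy/2$, $\beta=x/2$.

We also need the following form of Theorem 3.1 of de la Peña (1999).

**LEMMA 2.1.** *Let $l_1,\dots,l_n$ be nonnegative and adapted, with $0<E(l_i^2\mid\mathscr F_{i-1})<\infty$. For every event $G$,*

$$\Big(E\,1_G\prod_{i=1}^nl_i\Big)^2\le E\,1_G\prod_{i=1}^nE(l_i^2\mid\mathscr F_{i-1}).$$

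PROOF. Successive conditioning shows that $\prod l_i^2/\prod E(l_i^2\mid\mathscr F_{i-1})$ has mean one. Apply the Cauchy–Schwarz inequality. □

## 3. Designs that conceal the parameter.

Fix $\theta_0\in\Theta$, $w\in\mathscr X$ and $A\ge1$. For $x\in\mathscr X$ and $|\xi|\le A$, put

$$x^\xi=\frac{x-\xi w}{2(1+A)}.$$

By convexity and symmetry, $x^\xi\in\mathscr X$. Also $|x^\xi|\le1/2$. Call a nonrandom collection $(\theta,x_1,\dots,x_n)$ *admissible* if

$$t:=w(\theta)-w(\theta_0)>0,\qquad \rho_i:=\frac{x_i(\theta)-x_i(\theta_0)}t\in[-A,A]\quad(i\le n).$$

In that case $t\le2$ and

$$x_i^\xi(\theta)-x_i^\xi(\theta_0)=\frac{t(\rho_i-\xi)}{2(1+A)}. \tag{3.1}$$

A *rule* chooses $\xi_i$ at random from a finite subset of $[-A,A]$, with a law depending on $x_i$ and on the record $(z_j,y_j)_{j<i}$. It then sets $z_i=x_i^{\xi_i}$. For fixed $x_1,\dots,x_n$, let $P_\theta$ be the law of this process when $y_i=\pm1$ is drawn with conditional mean $z_i(\theta)$. This is a binary model with parameter $\theta$ and regressors $z_i$, where $\mathscr F_{i-1}$ is generated by $\xi_1,\dots,\xi_i$ and $y_1,\dots,y_{i-1}$.

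The next lemma adapts the randomization used by forecasters to pass a given test [Foster and Vohra (1998), Vovk and Shafer (2005)]. Here it acts on the design.

**LEMMA 3.1.** *Let $\Phi:(\mathscr X\times\{-1,1\})^n\to[0,1]$ have expectation at most $p$ in every binary model with parameter $\theta_0$. For each $\eta>0$ there is a single rule such that*

$$E_\theta\Phi(z_1,y_1,\dots,z_n,y_n)\le p+\eta$$

*for all admissible $(\theta,x_1,\dots,x_n)$.*

PROOF. Define functions $U_i$ of records of length $i$ backwards, starting from $U_n=\Phi$. For a record $\omega$ of length $i-1$ and $z\in\mathscr X$, write

$$U_i(\omega,z,y)=f(\omega,z)+y\,g(\omega,z),\qquad y=\pm1,$$

and set

$$U_{i-1}(\omega)=\sup_{z\in\mathscr X}\{f(\omega,z)+z(\theta_0)g(\omega,z)\}.$$

All $U_i$ take values in $[0,1]$, so $|g|\le1/2$. Choosing $z$ within $\epsilon$ of the supremum at each step defines a binary model with parameter $\theta_0$ in which $E\Phi\ge U_0-n\epsilon$. Thus $U_0\le p$.

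Take a finite grid in $[-A,A]$ that contains both endpoints and has mesh at most $\eta/n$. Given $\omega$ and $x_i$, let $\Gamma(\xi)=g(\omega,x_i^\xi)$. Define the rule as follows.

1. If $\Gamma(A)\ge0$, choose $\xi_i=A$.
2. If $\Gamma(A)<0$ and $\Gamma(-A)\le0$, choose $\xi_i=-A$.
3. Otherwise there are neighboring grid points $\xi',\xi''$ with $\Gamma(\xi')>0\ge\Gamma(\xi'')$. Randomize between them so that $\Gamma(\xi_i)$ has mean zero.

Let $\rho\in[-A,A]$. In the first two cases $(\rho-\xi_i)\Gamma(\xi_i)\le0$. In the third, its mean equals that of $(\xi'-\xi_i)\Gamma(\xi_i)$, which is at most $\eta/n$.

Under $P_\theta$, the conditional mean of $U_i$ given the past and $\xi_i$ is, by (3.1),

$$f(\omega,z_i)+z_i(\theta)g(\omega,z_i)\le U_{i-1}(\omega)+\frac t{2(1+A)}(\rho_i-\xi_i)\Gamma(\xi_i).$$

Since $0<t/(2(1+A))\le1$, we get $E_\theta U_i\le E_\theta U_{i-1}+\eta/n$. Summing over $i$ proves the lemma. □

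An estimator now yields a guess for the ratios $\rho_i$.

**LEMMA 3.2.** *Let $r>R_n$. There is a guess $\{\xi_i\}$ with values in $[-A,A]$ such that for all admissible $(\theta,x_1,\dots,x_n)$,*

$$\nu\Big(t^2\sum_{i=1}^n(\xi_i-\rho_i)^2\le16(1+A)^2r\Big)\ge e^{-2-6r}. \tag{3.2}$$

PROOF. Let $s$ be a fit as in Definition 1.1. Apply Lemma 3.1 with $\Phi=1(L_n(s,\theta_0)>r)$, $p=1/4$ and $\eta=1/8$. The guess runs the resulting rule on simulated responses with means $z_i(\theta_0)$. Thus $\xi_i$ depends only on $x_1,\dots,x_i$ and on auxiliary randomness. For fixed $x_1,\dots,x_n$, the simulation has law $P_{\theta_0}$.

Fix an admissible collection. Put $\Delta_i=z_i(\theta)-z_i(\theta_0)$ and $G=\{\sum\Delta_i^2\le4r\}$. By (3.1), $G$ is the event in (3.2). For the data $(z_i,y_i)$, the choices of $s$ and of the rule give, respectively,

$$P_\theta(L_n(s,\theta)>r)\le\tfrac14,\qquad P_\theta(L_n(s,\theta_0)>r)\le\tfrac38.$$

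If both losses are at most $r$, the triangle inequality shows that $G$ occurs. Hence $P_\theta(G)\ge3/8$.

The rule is the same under both laws, so $dP_\theta/dP_{\theta_0}=\prod l_i$, where

$$l_i=\frac{1+y_iz_i(\theta)}{1+y_iz_i(\theta_0)}.$$

Since $|z_i|\le1/2$,

$$E_{\theta_0}(l_i^2\mid\mathscr F_{i-1})=1+\frac{\Delta_i^2}{1-z_i(\theta_0)^2}\le\exp\{4\Delta_i^2/3\}.$$

Lemma 2.1, with the constraint $G$, gives

$$(3/8)^2\le P_\theta(G)^2\le e^{16r/3}P_{\theta_0}(G).$$

As $9/64>e^{-2}$, this proves (3.2). □

## 4. Proofs of the results of Section 1.

PROOF OF THEOREM 1.2A. Take a guess satisfying (1.3). Truncating it to $[-1,1]$ preserves (1.3). For each point of the auxiliary space, the variables $c_i=\psi_i-x_i(\theta)$ are predictable. Form $M_m$ and $V_m$ from them as in Theorem 1.1.

Let $\mu_m$ be the probability measure whose density with respect to $\nu$ is proportional to $\exp\{-\frac14\sum_{i\le m}(y_i-\psi_i)^2\}$. Define $s_i^{(m)}=\int\psi_i\,d\mu_m$. The density equals $\exp\{M_m/2-V_m/4\}/Z_m$, where $Z_m$ is the normalizing integral. By (1.1) and Fubini's theorem,

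$$N_m^\pm=\int\exp\{\pm M_m/2-V_m/8\}\,d\nu$$

are supermartingales started at one. By (1.3) and the Cauchy–Schwarz inequality,

$$e^{-19h/16}\le\int\exp\{-3V_m/16\}\,d\nu\le\sqrt{Z_mN_m^-}.$$

Jensen's inequality then gives

$$\exp\Big\{\frac{L_m(s^{(m)},\theta)}8\Big\}\le\int e^{V_m/8}\,d\mu_m=\frac{N_m^+}{Z_m}\le e^{19h/8}\Big(\frac{N_m^++N_m^-}2\Big)^2.$$

Ville's inequality proves (1.4). The choice $u=\log4$ gives the bound on $R_n$.

For (1.5), let $\hat y_i$ be the mean of $\psi_i$ under the weights $\exp\{-\frac18\sum_{j<i}(y_j-\psi_j)^2\}$. When $|y|\le1$, the function $z\mapsto\exp\{-(y-z)^2/8\}$ is concave on $[-1,1]$. Apply Jensen's inequality at each step and multiply. This yields

$$\sum_{i\le n}\{(y_i-\hat y_i)^2-\varepsilon_i^2\}\le-8\log Z,\qquad Z=\int\exp\{M_n/4-V_n/8\}\,d\nu.$$

The expectation of the left side is the left side of (1.5). The variable $N=\int\exp\{-M_n/4-V_n/32\}\,d\nu$ has mean at most one, and

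$$\sqrt{ZN}\ge\int\exp\{-5V_n/64\}\,d\nu\ge e^{-69h/64}.$$

Therefore $E(-8\log Z)\le18h+8E\log N\le18h$. □

PROOF OF THEOREM 1.2B. Fix $r>R_n$. Lemma 3.2 guesses the ratios $\rho_i$, and it remains to guess the one number $t$. Given a random variable $\tau$, put $\psi_i=x_i(\theta_0)+\tau\xi_i$. Since $x_i(\theta)=x_i(\theta_0)+t\rho_i$, on the event in (3.2) we have

$$\Big(\sum_{i\le n}(\psi_i-x_i(\theta))^2\Big)^{1/2}\le4(1+A)\sqrt r+A\sqrt n\,|\tau-t|. \tag{4.1}$$

We first prove (1.6). Let $\delta$ be the supremum of $x(\theta)-x(\theta')$ over all $x,\theta,\theta'$. If $\delta=0$, then $H_n=0$. Otherwise choose $w,\theta_0,\theta_1$ with $w(\theta_1)-w(\theta_0)\ge2\delta/3$. Every $\theta$ has $t\ge\delta/3$ for at least one of the pairs $(\theta_0,w)$ and $(\theta_1,-w)$. For that pair, every sequence $x_1,\dots,x_n$ is admissible with $A=3$.

Choose one of the two pairs at random and use its guess from Lemma 3.2. Independently, choose $\tau$ uniformly among the multiples of $n^{-1/2}$ in $[0,2]$. There are at most $3\sqrt n$ of them, and one is within $n^{-1/2}$ of $t$. By (4.1), the sum of squared errors is at most $(16\sqrt r+3)^2\le512r+18$ with probability at least $e^{-2-6r}/(6\sqrt n)$. Thus (1.3) holds with $h=512r+\frac12\log n+18$. Let $r\downarrow R_n$.

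For (1.7), we recover $t$ by viewing $\theta$ from two points. Choose two members of $\mathscr X$ that are linearly independent modulo constants. They map $\Theta$ to the plane, and the images of some $\theta_0,\theta_1,\theta_2$ form a nondegenerate triangle. Let $b_0,b_1,b_2$ be the barycentric coordinates of the image of $\theta$. Then $b_0+b_1+b_2=1$, and $b_j(\theta_k)$ equals one if $j=k$ and zero otherwise. By convexity and symmetry, for some $B>0$,

$$b_j=Bw_j+\text{constant},\qquad w_j\in\mathscr X,\quad j=0,1,2.$$

Since $|w_j|\le1$, we have $B\ge1/2$.

Every $\theta$ has a coordinate of at least $1/3$. We describe a guess for the case $b_2(\theta)\ge1/3$. The other two cases are symmetric, and the final guess chooses among the three at random. In the present case,

$$t=w_2(\theta)-w_2(\theta_0)=w_2(\theta)-w_2(\theta_1)=b_2(\theta)/B\in[1/(3B),2].$$

With $A=6B$, every sequence is therefore admissible for both $(\theta_0,w_2)$ and $(\theta_1,w_2)$. Use Lemma 3.2 three times, independently.

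1. Obtain $\{\xi_i\}$ from $(\theta_0,w_2)$ and the given sequence $x_1,\dots,x_n$.
2. Obtain $\{\xi_i'\}$ from $(\theta_0,w_2)$ and the constant sequence $w_1,\dots,w_1$. Its ratios all equal $\rho'=b_1(\theta)/b_2(\theta)$.
3. Obtain $\{\xi_i''\}$ from $(\theta_1,w_2)$ and the constant sequence $w_0,\dots,w_0$. Its ratios all equal $\rho''=b_0(\theta)/b_2(\theta)$.

The last two sequences do not involve the $x_i$ and can be drawn in advance. Let $\bar\xi',\bar\xi''$ be their averages. Since $1/t=B(1+\rho'+\rho'')\ge1/2$, we define

$$1/\tau=\max\{1/2,\ B(1+\bar\xi'+\bar\xi'')\}.$$

When all three events (3.2) occur,

$$|\tau-t|=\tau t\,|1/\tau-1/t|\le2Bt\big(|\bar\xi'-\rho'|+|\bar\xi''-\rho''|\big)\le16B(1+A)\sqrt{r/n}.$$

By (4.1), the sum of squared errors is then at most $16(1+A)^2(1+4AB)^2r$. This is at most $10^6B^6r$, because $1+A\le8B$ and $1+4AB\le28B^2$. Including the choice among the three cases, the probability of success is at least $e^{-6-18r}/3$. Letting $r\downarrow R_n$, we conclude that

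$$H_n\le10^6B^6R_n+8. \tag{4.2}$$

□

PROOF OF THEOREM 1.3. Combine $R_n\le19H_n+23$ and (1.6) with Lemma A.1. Fixed values of $\gamma$ give (a). For (b), take $\gamma=n^{-1/(p+2)}$ in the lower bound and $\gamma=((\log n)/n)^{1/(p+2)}$ in the upper bound.

For (c), we use two facts from James (1972). First, if the space is not superreflexive, then for every $m$ there are $\theta_1,\dots,\theta_m$ and $x_1,\dots,x_m$ in the two unit balls with $x_i(\theta_j)=\frac12 1(i\le j)$. Bisection gives $D_{1/4}=\infty$.

Second, in a superreflexive space there is, for each $\gamma>0$, a bound on the depth of binary trees in the unit ball in which every nonterminal node is the midpoint of two children at distance at least $2\gamma$. A $\gamma$-shattered tree produces such a tree: assign to each node the average of $\theta_\sigma$ over the paths through it. Hence every $D_\gamma$ is finite. Now apply (a). □

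## 5. Strong consistency in finite dimensions.

In this section $\Theta\subset R^d$ may be unbounded, and

$$y_i=\langle\theta,x_i\rangle+\varepsilon_i,\qquad i\ge1, \tag{5.1}$$

where $\{x_i\}$ is any predictable sequence with $|x_i|\le1$, and (1.1) holds. Write $V_n(v)=\sum_{i\le n}\langle v,x_i\rangle^2$ and $\lambda_n=\min_{|v|=1}V_n(v)$. A *feedback design* is a sequence of Borel functions $x_i=x_i(y_1,\dots,y_{i-1})$ with $|x_i|\le1$.

The condition $\lambda_n\to\infty$ gives consistency when $d=1$, by Theorem 1.1. It also suffices for fixed designs [Lai, Robbins and Wei (1978)], and for almost every $\theta$ under a feedback design with Gaussian errors [Sternby (1977)]. We determine when it suffices for every $\theta$, and what must replace it otherwise.

Fix numbers $1\le a_1\le a_2\le\cdots$ with $a_{n^2}\le C_0a_n$ for all $n$. Such a sequence grows at most like a power of $\log n$. Let $N(K,\epsilon)$ be the least number of closed balls of radius $\epsilon$ covering $K$. Call a bounded set $K$ *thin* if $\log N(K,1/n)=O(a_n)$, and call a countable union of thin sets *$\sigma$-thin*. By the condition on $a_n$, thinness is preserved by subsets, closures, finite unions, finite products and Lipschitz images.

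**THEOREM 5.1.** *For a Borel set $\Theta\subset R^d$ and $\{a_n\}$ as above, the following are equivalent.*

(i) *There are estimators $T_n$ such that $T_n\to\theta$ a.s. on $\{\limsup\lambda_n/a_n=\infty\}$, for every $\theta\in\Theta$ and every model (5.1).*

(ii) *For each feedback design with $\limsup\lambda_n/a_n=\infty$ along every response sequence, there are estimators that converge in probability to $\theta$, for every $\theta\in\Theta$, when the errors are independent standard normal variables.*

(iii) *The set $\Theta$ lies on a line or is $\sigma$-thin.*

For $a_n=1$ the thin sets are the finite sets. Since $\lambda_n$ is nondecreasing, we obtain the following dichotomy.

**COROLLARY 5.1.** *For a Borel set $\Theta\subset R^d$, the condition $\lambda_n\to\infty$ suffices for consistent estimation, in either of the senses (i) and (ii), if and only if $\Theta$ is countable or lies on a line.*

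Thus even a segment together with one point off its line is too large.

PROOF OF THEOREM 5.1. Clearly (i) implies (ii).

*Proof that (iii) implies (i).* On a line, the error of least squares is a scalar ratio whose denominator is at least $\lambda_n$, so Theorem 1.1 applies.

Otherwise, cover $\Theta$ by compact thin sets $K_1\subset K_2\subset\cdots$. For $\ell\ge0$, let $J_\ell=\{n:2^\ell\le a_n<2^{\ell+1}\}$. There are constants $C_j\ge j$ and, for each nonempty $J_\ell$, finite sets $F_{j\ell}$ such that $\log|F_{j\ell}|\le C_j2^\ell$ and $F_{j\ell}$ is a $1/n$-net of $K_j$ for all $n\in J_\ell$. Indeed, if $J_\ell$ is finite, use its largest element. If it is infinite, then $K_j$ is finite and serves as its own net.

Let $S_{mn}$ be the compact set of $\theta'\in K_m$ such that

$$\Big|\sum_{i\le k}\langle v,x_i\rangle(y_i-\langle\theta',x_i\rangle)\Big|\le\tfrac14V_k(v)+mC_j2^\ell \tag{5.2}$$

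for all $k\le n$, all $j,\ell$ and all $v\in F_{j\ell}-F_{j\ell}$. These sets increase with $m$ and decrease with $n$. Let $T_n$ be the lexicographically first point of the first nonempty $S_{mn}$, and zero if all are empty.

By (1.2), the true parameter ever violates (5.2) with probability at most $\sum_{j,\ell}2\exp\{(2-m/2)C_j2^\ell\}$. This tends to zero as $m\to\infty$. Hence a.s. there is an $m$ such that $\theta\in S_{mn}$, and so also $T_n\in S_{mn}$, for all $n$.

Let $\delta$ be the difference of two points of $S_{mn}$, where $n\in J_\ell$. Choose $v\in F_{m\ell}-F_{m\ell}$ with $|v-\delta|\le2/n$, so that $V_n(v-\delta)\le4$. Put $b=mC_ma_n$. Applying (5.2) to both points gives $\sum_{i\le n}\langle v,x_i\rangle\langle\delta,x_i\rangle\le V_n(v)/2+2b$. Therefore

$$V_n(v)\le\tfrac12V_n(v)+2b+2\sqrt{V_n(v)}\le\tfrac34V_n(v)+2b+4.$$

It follows that $V_n(\delta)\le2V_n(v)+8\le56b$. Thus $(\operatorname{diam}S_{mn})^2\le56mC_ma_n/\lambda_n$. The diameter is nonincreasing in $n$, so it tends to zero on the event in (i).

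*Proof that (ii) implies (iii).* Suppose that (iii) fails. We construct a feedback design that contradicts (ii).

*Step 1. Choice of a point of view.* Take noncollinear $p_0,p_1,p_2\in\Theta$, and let $u_j(\theta)=(\theta-p_j)/|\theta-p_j|$. Off the line through $p_j$ and $p_k$, the map $(u_j,u_k)$ is smooth and injective, with injective derivative. Its restriction to a compact set therefore has a Lipschitz inverse. The complements of the three lines cover $R^d$. So if all three sets $u_j(\Theta\setminus\{p_j\})$ were $\sigma$-thin, $\Theta$ would be $\sigma$-thin as well.

Choose a $p_j$ whose set of directions is not $\sigma$-thin, and translate it to $0$. After permuting the coordinates and changing a sign, there is $K\ge1$ such that the directions of

$$\Theta'=\{v\in\Theta:v_d\ge1/K,\ |v|\le K\}$$

do not form a $\sigma$-thin set. The direction of $v$ is a Lipschitz function of the slope $q(v)=(v_1,\dots,v_{d-1})/v_d$. Hence the bounded set $q(\Theta')$ is not $\sigma$-thin.

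*Step 2. A prior.* Being Borel, $\Theta'$ is the image of a complete separable metric space under a continuous map $f$. Put $g=q\circ f$. Remove from that space all open sets with $\sigma$-thin image under $g$. By separability, their union has $\sigma$-thin image. The remainder $Y$ is therefore closed and nonempty, and no nonempty relatively open subset of $Y$ has thin image.

We build a tree of relatively open sets, with $Y$ as generation one. Given a node $O$ of generation $k$, choose $n(O)=n\ge k$ with $\log N(g(O),1/n)\ge ka_n$. A maximal separated set gives a finite number $m(O)\ge e^{ka_n}$ of points of $g(O)$ at mutual distances greater than $1/n$. Choose small neighborhoods of preimages of these points as the children of $O$. We require their closures to lie in $O$, their diameters to be at most $2^{-k}$, and their images to be at mutual distances greater than $1/n$.

Choose a child uniformly at each generation. The resulting branch $O_1\supset O_2\supset\cdots$ determines a point of $Y$. Let $v\in\Theta'$ be its image under $f$, and let $\pi$ be the law of $v$.

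*Step 3. The design.* Let $j(i)$ run cyclically through $1,\dots,d-1$, and put $\kappa_i=i^{-1/3}/(1+K^2)$. Define recursively

$$\Lambda_n(v)=\exp\Big\{\sum_{i\le n}\langle v,x_i\rangle y_i-\tfrac12V_n(v)\Big\},\qquad Z_n=\int\Lambda_n\,d\pi,\qquad d\pi_n=\frac{\Lambda_n}{Z_n}\,d\pi,$$

and, with $e_1,\dots,e_d$ the coordinate vectors,

$$x_i=\kappa_i(e_{j(i)}-\xi_ie_d),\qquad \xi_i=\frac{\int v_{j(i)}\,d\pi_{i-1}}{\int v_d\,d\pi_{i-1}}.$$

Then $|\xi_i|\le K^2$, $|x_i|\le i^{-1/3}$ and $\int\langle v,x_i\rangle\,d\pi_{i-1}=0$.

Let $P_v$ be the law of the responses with parameter $v$ and standard normal errors, and put $P_\pi=\int P_v\,d\pi$. On the first $n$ responses, $dP_v/dP_0=\Lambda_n(v)$ and $dP_\pi/dP_0=Z_n$. Moreover, for a constant $C'$,

$$\frac{E_0(Z_n^2\mid y_1,\dots,y_{n-1})}{Z_{n-1}^2}=\iint\exp\{\langle v,x_n\rangle\langle v',x_n\rangle\}\,d\pi_{n-1}(v)\,d\pi_{n-1}(v')\le1+C'n^{-4/3},$$

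because the linear term of the exponential integrates to zero. Thus $\{Z_n\}$ is bounded in $L_2(P_0)$, and on the whole response sequence

$$P_\pi\ll P_0. \tag{5.3}$$

*Step 4. The design locates the slope.* Let $Q$ be the joint law of the branch and the responses generated with parameter $v$. Write $\sum^{(j)}$ for summation over $i\le n$ with $j(i)=j$. For $n\ge d$, put

$$W_{jn}=\sum\nolimits^{(j)}\kappa_i^2,\qquad \bar\xi_{jn}=W_{jn}^{-1}\sum\nolimits^{(j)}\kappa_i^2\xi_i,\qquad\bar\xi_n=(\bar\xi_{jn})_{j<d}.$$

The numbers $W_{jn}$ are nonrandom and of exact order $n^{1/3}$, and

$$v_d\,(q_j(v)-\bar\xi_{jn})=W_{jn}^{-1}\sum\nolimits^{(j)}\kappa_iy_i-W_{jn}^{-1}\sum\nolimits^{(j)}\kappa_i\varepsilon_i.$$

Under $Q$, the last term is centered normal with variance $1/W_{jn}$. By the Borel–Cantelli lemma it is a.s. $o(n^{-1/7})$. The same holds for the first term on the right under $P_0$, and hence under $Q$ by (5.3). Therefore, $Q$-a.s.,

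$$|q(v)-\bar\xi_n|\le n^{-1/7}\quad\text{for all large }n. \tag{5.4}$$

*Step 5. Growth of $\lambda_n$.* Condition on $O_k=O$, where $k\ge2^7$. Write $n=n(O)$, $m=m(O)$ and $N=n^8$. For a child $O'$, let $G_{O'}$ be the event that $\bar\xi_N$ is within $N^{-1/7}$ of $g(O')$. These events are disjoint, since $2N^{-1/7}\le1/n$. Changing measure from $P_v$ to $P_0$ gives

$$Q\big(|q(v)-\bar\xi_N|\le N^{-1/7},\ \Lambda_N(v)\le\sqrt m\ \big|\ O_k=O\big)\le\frac{\sqrt m}m\sum_{O'}P_0(G_{O'})\le e^{-k/2}.$$

Put $n_k=n(O_k)$ and $N_k=n_k^8$. By (5.4) and the Borel–Cantelli lemma, $\log\Lambda_{N_k}(v)\ge ka_{n_k}/2$ for all large $k$. By (1.2), applied conditionally on $v$, we also have $\sup_N\{\log\Lambda_N(v)-V_N(v)\}<\infty$ a.s. Hence, $Q$-a.s.,

$$V_{N_k}(v)/a_{n_k}\to\infty. \tag{5.5}$$

Let $\bar v_n=(\bar\xi_n,1)$. Expanding the squares about the weighted means gives, for $z\in R^d$,

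$$V_n(z)=\sum_{j<d}W_{jn}(z_j-\bar\xi_{jn}z_d)^2+z_d^2V_n(\bar v_n).$$

Since $\bar\xi_n$ is bounded, $\lambda_n\ge c\min\{n^{1/3},V_n(\bar v_n)\}$ for a constant $c>0$. Next, $\sum_{i\le N}|x_i|^2\le3N^{1/3}$, so (5.4) gives, for large $N$,

$$\sqrt{V_{N^2}(\bar v_{N^2})}\ge\sqrt{V_N(\bar v_{N^2})}\ge K^{-1}\sqrt{V_N(v)}-\sqrt3\,N^{1/6-2/7}.$$

Finally, $a_{N_k^2}\le C_0^4a_{n_k}$ and $n^{1/3}/a_n\to\infty$. Together with (5.5), these bounds show that $\limsup\lambda_n/a_n=\infty$, $P_\pi$-a.s.

*Step 6. Conclusion.* Choose nonrandom times $t_1<t_2<\cdots$ so large that

$$G=\Big\{\max_{n\le t_k}\lambda_n/a_n\ge k\text{ for all }k\Big\}$$

has $P_\pi(G)\ge1/2$. Modify the design as follows: after the first $t_k$ at which the requirement fails, cycle forever through $e_1,\dots,e_d$. The modified design has $\limsup\lambda_n/a_n=\infty$ along every response sequence. Its laws $P_v'$ agree with $P_v$ on subsets of $G$, as one sees by running both designs with the same errors.

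Suppose that $T_n$ is consistent in probability for the modified design, and let $B_n=\{|T_n|\ge1/(2K)\}$. Since $0\in\Theta$,

$$P_0(G\cap B_n)\le P_0'(B_n)\to0.$$

By (5.3), $P_\pi(G\cap B_n)\to0$. On the other hand, $|v|\ge1/K$ on $\Theta'$, so

$$P_\pi(G\setminus B_n)\le\int P_v'(B_n^c)\,d\pi\to0.$$

This contradicts $P_\pi(G)\ge1/2$. □

## APPENDIX

The following comparison uses standard arguments from online learning [Littlestone (1988), Ben-David, Pál and Shalev-Shwartz (2009), Rakhlin, Sridharan and Tewari (2015)]. We include the proof because Definition 1.2 differs from the usual covering numbers.

**LEMMA A.1.** *For $0<\gamma\le1$,*

$$\tfrac16\min\{D_\gamma,\lfloor n\gamma^2/2\rfloor\}\le H_n\le1+4n\gamma^2+D_\gamma\log\{(n+1)(2+1/\gamma)\}.$$

PROOF. Let $k$ be the minimum on the left. Follow a uniformly random path in a $\gamma$-shattered tree of depth $k$, presenting each regressor $\lceil\gamma^{-2}\rceil$ times. This takes at most $n$ steps; complete the sequence arbitrarily.

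The guesses in block $i$ do not depend on $\sigma_i$. With conditional probability at least $1/2$, their average $\bar\psi$ satisfies $\sigma_i(\bar\psi-b_i)\le0$. In that case the block contributes at least one to the sum of squared errors for $\theta_\sigma$. Thus (1.3), averaged over paths, implies

$$e^{-2h}\le E\int\exp\Big\{-\sum_{j\le n}(\psi_j-x_j(\theta_\sigma))^2\Big\}\,d\nu\le\Big(\frac{1+e^{-1}}2\Big)^k\le e^{-k/3}.$$

This proves the lower bound.

For the upper bound, assume $D_\gamma<\infty$. Define $D_\gamma(W)$ for $W\subset\Theta$ in the same way, with $D_\gamma(\varnothing)=-1$. The guess maintains a set $W$, initially $\Theta$. Given $x$, split $W$ into the cells

$$W_j=\{\theta\in W:2\gamma j\le x(\theta)<2\gamma(j+1)\},$$

using the at most $2+1/\gamma$ intervals that meet $[-1,1]$. Call a nonempty cell *full* if $D_\gamma(W_j)=D_\gamma(W)$. Two full cells must be adjacent, since otherwise they could be joined to form a deeper shattered tree. Hence some number $b$ is within $2\gamma$ of all values of $x$ on full cells.

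With probability $n/(n+1)$, output $b$ and keep $W$. Otherwise choose $j$ uniformly, output $2\gamma j+\gamma$ and replace $W$ by $W_j$.

Fix $\theta$ and $x_1,\dots,x_n$. Consider the run that keeps $W$ when the cell of $\theta$ is full, and passes to that cell otherwise. Each passage lowers $D_\gamma(W)$, so there are at most $D_\gamma$ passages. The run has probability at least $e^{-1}\{(n+1)(2+1/\gamma)\}^{-D_\gamma}$, and all its errors are at most $2\gamma$. □
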